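\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\MDL}{\mathrm{MDL}}
\newcommand{\eps}{\varepsilon}

\title{Worst-Case Overfitting in Shortest-Program Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how badly the shortest program that fits a dataset can overfit it. When some short program has error $\alpha$, Manoj and Srebro bound the test error by $1-2^{-H(\alpha)}+o(1)$, while their examples reach only $2\alpha(1-\alpha)$. We prove that their finite-sample bound is tight in every universal programming language, and that the same value is the worst case for two-part minimum description length. Our data distributions are built from the halting behavior of short programs. We also prove that this is unavoidable: a finitely described distribution on which the shortest fitting program exceeds $2\alpha(1-\alpha)$ by a constant, at sample size $m$, holds $\Omega(m)$ bits of information about the halting problem.
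\end{abstract}

\section{Introduction}

A learning method that fits noisy data perfectly usually pays for it at test time. Its overfitting is called \emph{tempered} when its test error is worse than that of a good predictor but better than guessing \cite{mallinar}. The most basic such method is Occam's razor, which returns the shortest program that labels every training example correctly.

Manoj and Srebro \cite{ms} proved that this rule is tempered. If some short program has error $\alpha<1/2$, the rule's expected error is at most
\[
\Phi(\alpha)=1-2^{-H(\alpha)}
\]
plus a vanishing remainder, where $H$ is the binary entropy. Under independent label noise they found the smaller value $2\alpha(1-\alpha)$, and they left the gap between the two open. At $\alpha=0.1$ the values are about $0.278$ and $0.18$. As $\alpha\to0$ we have $\Phi(\alpha)\sim\alpha\ln(1/\alpha)$, so the gap decides whether Occam's razor always comes within a constant factor of the best short program.

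In this paper, we show that the finite-sample bound is tight (Theorem~\ref{thm:tight}). For every large sample size we construct a data distribution on which the error is nearly $\Phi(\alpha)$. The construction works in any description language that can name an input coordinate efficiently, and it also covers the two-part minimum description length (MDL) rule. We then show that, for interpolation in a universal language, no algorithm can produce such distributions (Theorem~\ref{thm:halting}).

Our construction loosely resembles a device of Sehra et al.\ \cite{sehra}, in which the halting of a machine decides whether a model is independent of the data or informative about it. Here, in a universal language, the halting behavior of short programs helps decide which features are pure noise and which carry information about the label.

\section{Related Work}

Gr\"unwald and Langford \cite{gl} showed that two-part MDL can be inconsistent in classification, by placing one good feature among very many worse ones. Zhu and Srebro \cite{zs} sharpened this and proved that $\Phi(\alpha)$ is the exact worst case for two-part MDL when the adversary chooses the description language as well as the distribution. They present this as a baseline that particular languages might improve on.

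Our distributions also have one good feature and many worse ones. However, we do not get to choose the language. In a programming language, a majority vote of a few independent noisy features is a short and accurate program, and this defeats the direct construction. Most of our work goes into preventing all short programs from combining features. For this we use the deletion method \cite{as}, hypercontractivity \cite{od}, and a moment estimate in the style of Kim and Vu \cite{kv}.

Our second theorem draws on the Epstein--Levin theorem, which says that a set of large algorithmic probability has a simple member unless the set is informative about the halting problem \cite{levin,el}. Epstein applied it to the length of consistent classifiers \cite{el,epstein}. Lemma~\ref{lem:cover} is a version of that principle, proved here in the form we need. The idea that mixing predictors protects against misspecification is known from convex models \cite{li,gl}, and Lemma~\ref{lem:many} gives it a counting form.

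\subsection{Relation to Sehra et al.\ \cite{sehra}}

Following Bashir et al.\ \cite{bashir}, Sehra et al.\ compare the information that a learner transfers from a dataset with the length of the shortest program that fits the dataset. Their learner transfers nothing until a given machine halts, and then memorizes the data. This makes underfitting undecidable.

The bound $\Phi$ is proved in \cite{ms} by comparing the same two quantities. Sehra et al.\ do not consider whether this bound is tight. Here the learning rule is fixed, and it is the distribution that must respond to exponentially many programs at once.

\section{Background}

We use the setting of \cite{ms}, with bits written as signs and logarithms in base two. A \emph{source} $\D$ is a distribution on pairs $(x,y)$ with $x=(x_1,x_2,\dots)\in\{\pm1\}^{\mathbb N}$ and $y\in\{\pm1\}$. A \emph{predictor} $h$ is a measurable partial map from instances to labels. An undefined value counts as an error. We write $L(h)$ for the error probability under $\D$, and $e_S(h)$ for the number of errors on a sample $S\sim\D^m$. We say that $h$ \emph{fits} $S$ if $e_S(h)=0$.

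A \emph{language} assigns predictors to certain binary strings, called \emph{programs}. Any other string denotes the nowhere-defined predictor. The length of a program $h$ is $|h|$.

\begin{definition}[Learning Rules, from \cite{ms,zs}]
$\MDL_0(S)$ is the shortest program that fits $S$. For $\lambda>0$, $\MDL_\lambda(S)$ minimizes
\[
\lambda|h|+\log\binom{m}{e_S(h)}
\]
among programs with $e_S(h)\le m/2$. Ties are broken lexicographically.
\end{definition}

Two-part MDL is the case $\lambda=1$. We write $C_S=|\MDL_0(S)|$, which corresponds to the dataset Turing complexity of \cite{bashir,sehra}.

Next, we describe the languages that we allow. Let $N(\ell)<2^{\ell+1}$ be the number of programs of length at most $\ell$. Let $n(\ell)$ be the largest $n$ such that each of the predictors $\pm x_1,\dots,\pm x_n$ has such a program. Let $K$ denote prefix Kolmogorov complexity. Machines read $x$ from an infinite tape.

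\begin{definition}[Types of Language]
A language is \textbf{addressable} if $\log n(\ell)=(1-o(1))\ell$. It is \textbf{universal} if $(h,x)\mapsto h(x)$ is partial computable and, for every partial computable $V$, each predictor $V(q,\cdot)$ has a program of length at most $|q|+O_V(\log(|q|+2))$. It is \textbf{optimal} if, in addition, its programs form a computably enumerable prefix-free set and this length can be taken to be at most $K(q)+O_V(1)$.
\end{definition}

Circuits and decision trees with variables named in binary are addressable. The usual language of algorithmic information theory, in which the reference prefix machine prints a machine to be run on $x$, is optimal.

We now state the two known upper bounds. Let $b(S)$ be the least $b$ such that any two examples in $S$ that agree on the first $b$ coordinates are equal, and put $\log\bar b(m)=\E\log b(S)$. Let $g$ be a total program with $L(g)=\alpha<1/2$. For a prefix-free universal language, \cite[Thm.~2.1]{ms} gives
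\begin{equation}\label{eq:ms}
\E L(\MDL_0(S))\le\Phi(\alpha)+O\Big(\tfrac{|g|+\log(m\bar b(m))}{m}\Big).
\end{equation}
For any prefix-free language, \cite[Thm.~3.1]{zs} gives
\begin{equation}\label{eq:zs}
\E L(\MDL_1(S))\le\Phi(\alpha)+O\Big(\tfrac{|g|}{m}+\sqrt{\tfrac{\log^3m}{m}}\Big).
\end{equation}
The second bound is stated for total predictors on an arbitrary space. It covers partial ones by treating $(x,y)$ as the instance and replacing an undefined value with $-y$.

We use two further standard facts. The \emph{coding theorem} \cite{lv} says that $K(z)\le-\log\mu(z)+O(1)$ for every nonnegative, summable, lower semicomputable $\mu$. It also holds relative to an oracle. \emph{Hypercontractivity} \cite[Thm.~9.21]{od} implies that a polynomial $P$ of degree at most $k$ in independent fair signs satisfies, for every integer $r\ge1$,
\begin{equation}\label{eq:hyper}
\E P^{2r}\le(2r)^{kr}(\E P^2)^r.
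\end{equation}

Finally, we compare the number of programs with the number of coordinates that they can name.

\begin{lem}\label{lem:overhead}
Universal languages are addressable. As $\ell\to\infty$, the ratio $N(\ell)/n(\ell)$ is at most $2^{o(\ell)}$, $\ell^{O(1)}$ and $O(1)$ for addressable, universal and optimal languages, respectively.
\end{lem}

\begin{proof}
The first bound is immediate. In a universal language $\pm x_i$ have programs of length $\log i+O(\log\log i)$, so $n(\ell)\ge2^\ell/\ell^{O(1)}$.

In an optimal language, Kraft's inequality gives $\sum_\ell N(\ell)2^{-\ell}\le2$. Let $\mu(i)$ be the sum of $a^{-2}2^{a-\ell}$ over all $a\ge1$ and $\ell\ge0$ with $2^ai\le N(\ell)$. Then $\mu$ is lower semicomputable and $\sum_i\mu(i)\le4$. By the coding theorem, $\pm x_i$ have programs of length at most $\ell-a+2\log a+O(1)$ whenever $i\le2^{-a}N(\ell)$. For a large fixed $a$ this length is at most $\ell$, so $n(\ell)\ge\lfloor2^{-a}N(\ell)\rfloor$.
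\end{proof}

\section{Tightness of the Overfitting Bound}

Our source has one good feature $x_j$, with error $\alpha$, and exponentially many worse features, with error close to $\Phi(\alpha)$. One of the worse features fits the sample by chance. Naming it is cheaper than correcting the mistakes of $x_j$, which takes about $mH(\alpha)$ bits.

A program of the same length could do better in three ways, and we block each of them. It could combine a worse feature with $x_j$, so we turn into noise every coordinate that some short program reads together with $x_j$. It could combine a few worse features, so we make them sparse and discard any pair that is read together. It could aggregate very many of them, so we give them random signs. In a universal language, what a program reads depends on where it halts.

\begin{thm}[Tightness of the Overfitting Bound]\label{thm:tight}
Fix an addressable language, $0<\alpha<1/2$, and $0<\alpha'<\Phi(\alpha)$. For every large $m$ there are a source $\D_m$ and a total program $g_m$ with $L(g_m)=\alpha$ such that, with probability $1-o(1)$ over $S\sim\D_m^m$,
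\[
L(\MDL_\lambda(S))\ge\alpha'\quad\text{for all }\lambda\in[0,1].
\]
The source has $\bar b(m)=O(\log m)$. The length $|g_m|$ is $o(m)$. It is $O(\log m)$ if the language is universal, and $O(1)$ if it is optimal.
\end{thm}

The three steps are carried out in the following lemma. Given $\rho\in[0,1]$, an index $j$, a finite set $G\not\ni j$ and signs $(s_i)_{i\in G}$, define a product measure $\mu_{y,v}$ on instances for each $y,v\in\{\pm1\}$. Under it, $x_j=v$, each $x_i$ with $i\in G$ has mean $\rho ys_i$, and all other coordinates are fair.

\begin{lem}[Hiding the Features]\label{lem:hide}
Fix $\eps,\zeta\in(0,1)$ and $\rho\in[0,1]$, and let $m$ be large. Let $n\ge2^{2\eps m}$ and $1\le B\le2^{\eps m/4}$. Let $F$ be a family of at most $\min\{2^m,Bn\}$ total predictors. There are an even index $j=O_\zeta(B)$, a set $G\subseteq\{1,\dots,n\}\setminus\{j\}$ of at least $2^{-\eps m}n/16$ even indices, and signs $(s_i)_{i\in G}$, such that every $f\in F$ has one of two types:
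\begin{enumerate}
\item[(a)] for some real $a,a'$ with $|a'|\le\rho$, and all $y,v$,
\[
|\E_{\mu_{y,v}}f-a-a'y|\le4\zeta;
\]
\item[(b)] for some $u:\{\pm1\}\to[-1,1]$, and all $y,v$,
\[
|\E_{\mu_{y,v}}f-u(v)|\le4\zeta.
\]
\end{enumerate}
\end{lem}

\begin{proof}
For a finite set $T$, let $\hat f(T)=\E[f(x)\prod_{i\in T}x_i]$ with all coordinates fair. Then $\sum_T\hat f(T)^2\le1$.

\emph{Step 1: choosing the good feature.}
Let $R_f$ be the union of all $T$ with $|T|\le2$ and $|\hat f(T)|\ge\zeta$. Then $|R_f|\le d$, where $d=2/\zeta^2$. Put $M=\lceil8d^2B\rceil$. By averaging, one of the first $M$ even indices lies in $R_f$ for at most $dBn/M$ members $f$ of $F$. Call this index $j$. The union of the sets $R_f$ that contain $j$ has at most $d^2Bn/M\le n/8$ elements. Let $I$ consist of the even indices up to $n$ that differ from $j$ and lie outside this union. Then $|I|\ge n/4$, and
\begin{equation}\label{eq:switch}
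j\in R_f\ \Longrightarrow\ R_f\cap I=\emptyset.
\end{equation}

\emph{Step 2: choosing the worse features.}
Put
\[
p=2^{-\eps m},\quad\tau=p^{1/4},\quad k=\lceil2/\eps\rceil,\quad r=4k.
\]
Thus $\tau^r=p^k\le2^{-2m}$. Call a set $T$ with $1\le|T|\le k$ \emph{large} for $f$ if $\hat f(T)^2\ge\tau$, and \emph{small} otherwise. The union $Q_f$ of the large sets has at most $k/\tau$ elements.

Form $G_0$ by including each element of $I$ independently with probability $p$. Form $G$ by deleting every element of $G_0$ that shares some $Q_f$ with another element of $G_0$. The expected number of deletions is at most
\[
Bn(k/\tau)^2p^2\le k^22^{-\eps m/4}\,pn.
\]
Also, $\E|G_0|\ge pn/4\to\infty$. The inequalities of Chebyshev and Markov therefore give $|G|\ge pn/16$ with probability $1-o(1)$. By construction, $|Q_f\cap G|\le1$ for every $f$.

\emph{Step 3: choosing the signs.}
Draw fair signs $s_i$ for $i\in I\cup\{j\}$, independently of each other and of $G_0$. Averaging over the fair coordinates gives
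\begin{equation}\label{eq:expand}
\E_{\mu_{y,v}}f=\sum_{T\subseteq G\cup\{j\}}\hat f(T)\prod_{i\in T}z_i,
\end{equation}
where $z_j=v$ and $z_i=\rho ys_i$ for $i\in G$. Let $\Delta_f(y,v)$ be the sum of the terms with $T\not\subseteq\{j\}\cup(Q_f\cap G)$. None of these sets $T$ is empty or large.

We claim that, with probability $1-o(1)$, $|\Delta_f(y,v)|\le2\zeta$ for all $f,y,v$. Since $vs_j$ takes both values when $v$ does, it suffices to bound $\Delta_f(y,vs_j)$. Fix $f,y,v$. Given $G_0$, this is a multilinear polynomial in the signs, and the coefficient of $\prod_{i\in T}s_i$ has magnitude at most $|\hat f(T)|$. Write it as $P+P'$, where $P$ collects the terms with $|T|\le k$.

A set with $|T|>k$ lies in $G_0\cup\{j\}$ with probability at most $p^k$. Hence $\E(P')^2\le p^k$.

For $P$, let $W$ be the sum of $\hat f(T)^2$ over the small sets $T\subseteq G_0\cup\{j\}$, so that $\E[P^2\mid G_0]\le W$. Expanding the power,
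\[
\E W^r=\sum_{T_1,\dots,T_r}\ \prod_{t=1}^r\hat f(T_t)^2\,p^{|T_t\setminus V_t|}.
\]
Here each $T_t$ ranges over the small subsets of $I\cup\{j\}$, and $V_t=\{j\}\cup T_1\cup\dots\cup T_{t-1}$ has at most $rk$ elements. Sum over $T_r$ first, then over $T_{r-1}$, and so on. In each sum, the sets inside $V_t$ contribute at most $2^{rk}\tau$ and the others at most $p$. With \eqref{eq:hyper}, we obtain
\[
\E P^{2r}\le(2r)^{kr}(2^{rk}\tau+p)^r=O_\eps(2^{-2m}).
\]
By Markov's inequality, each of $|P|>\zeta$ and $|P'|>\zeta$ has probability $O_{\eps,\zeta}(2^{-2m})$. A union bound over at most $4\cdot2^m$ triples $(f,y,v)$ proves the claim. Fix an outcome in which the claim holds and $|G|\ge pn/16$.

\emph{Step 4: the two types.}
If $Q_f\cap G=\{i\}$, the remaining terms of \eqref{eq:expand} are
\[
\hat f(\emptyset)+\hat f(\{j\})v+\hat f(\{i\})\rho s_iy+\hat f(\{i,j\})\rho s_iyv.
\]
If $Q_f\cap G$ is empty, the last two terms are absent. When $j\notin R_f$, the second and fourth terms have magnitude at most $\zeta$, so $f$ has type (a). When $j\in R_f$, \eqref{eq:switch} gives $i\notin R_f$, so the third and fourth terms have magnitude at most $\zeta$. The first two terms sum to the mean of $f$ given $x_j=v$ under the fair measure. This lies in $[-1,1]$, so $f$ has type (b).
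\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Choose a rational $\beta$ with $\alpha'<\beta<\Phi(\alpha)$, and note that $\Phi(\alpha)<1/2$. Put
\begin{gather*}
\rho=1-2\beta,\qquad c=-\log(1-\beta)<H(\alpha),\\
\eps=(H(\alpha)-c)/6,\qquad\ell=\lfloor(c+3\eps)m\rfloor.
\end{gather*}
Choose $\zeta>0$ with $\beta-2\zeta\ge\alpha'$ and $1+4\zeta\le2^\eps$.

For a program $h$, let $\bar h$ be the total predictor that replaces each undefined value of $h$ with $+1$. It errs only where $h$ does. Apply Lemma~\ref{lem:hide} to $F=\{\bar h:|h|\le\ell\}$, with $n=n(\ell)$ and $B=N(\ell)/n$. Its hypotheses hold for large $m$, because $n=2^{(c+3\eps-o(1))m}$, $B=2^{o(m)}$ and $c+3\eps<1$.

The source $\D_m$ draws a fair label $y$, sets $v=-y$ with probability $\alpha$ and $v=y$ otherwise, and draws $x\sim\mu_{y,v}$. Let $g_m$ be a shortest program for $x_j$. Then $L(g_m)=\alpha$. Addressability gives $|g_m|=O(\log j)=O(1+\log B)$, and Lemma~\ref{lem:overhead} gives the three bounds on $|g_m|$. The odd coordinates are independent and fair, so $\Pr[b(S)>2t]\le m^22^{-t}$ and $\bar b(m)=O(\log m)$.

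\emph{Some short program fits.}
For $i\in G$, the predictor $s_ix_i$ fits $S$ with probability $(1-\beta)^m=2^{-cm}$. These events are independent, and $|G|\ge2^{(c+2\eps-o(1))m}$. So with probability $1-o(1)$, some program of length at most $\ell$ fits $S$. In that case, for each $\lambda\in[0,1]$, the output $h=\MDL_\lambda(S)$ satisfies $|h|+\log\binom m{e_S(h)}\le\ell$. This is immediate for $\lambda=0$. For $\lambda>0$, divide the objective by $\lambda$ and use $1/\lambda\ge1$. Since $e_S(\bar h)\le e_S(h)\le m/2$, we also have
\begin{equation}\label{eq:short}
|h|+\log\binom m{e_S(\bar h)}\le\ell.
\end{equation}

\emph{The output does not have type (b).}
Let $\mathbf y$ and $\mathbf v$ list the values of $y$ and $x_j$ in the sample. Let $\mathcal T$ be the event that
\[
\Pr[\mathbf y\mid\mathbf v]\le2^{-(H(\alpha)-\eps)m}.
\]
By the law of large numbers, $\Pr[\mathcal T]\to1$. If $f$ has type (b), then for each $o\in\{\pm1\}$,
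\[
\Pr[f(x)=o\mid y,v]\le q(o,v):=\frac{1+o\,u(v)}2+2\zeta.
\]
The right side does not involve $y$, and $q(1,v)+q(-1,v)=1+4\zeta\le2^\eps$. Each output vector $\mathbf o$ is at Hamming distance $e$ from $\binom me$ label vectors. Therefore
\begin{align*}
&\Pr[\mathcal T\text{ and }e_S(f)=e]\\
&\quad\le\E_{\mathbf v}\sum_{\mathbf o}\binom me2^{-(H(\alpha)-\eps)m}\prod_{t=1}^mq(o_t,v_t)\\
&\quad\le\binom me2^{-(H(\alpha)-2\eps)m}.
\end{align*}
For each $e$, fewer than $2^{\ell+1}/\binom me$ programs have $|h|+\log\binom me\le\ell$. Hence the probability that $\mathcal T$ holds and some $h$ with $\bar h$ of type (b) satisfies \eqref{eq:short} is at most
\[
(m+1)\,2^{\ell+1-(H(\alpha)-2\eps)m}\le2(m+1)2^{-\eps m}.
\]

\emph{Type (a) has large error.}
With probability $1-o(1)$, then, every output $h$ has $\bar h$ of type (a). Since $y$ is fair, $\E[y\bar h(x)]\le\rho+4\zeta$. It follows that
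\[
L(h)\ge L(\bar h)\ge\frac{1-\rho-4\zeta}2=\beta-2\zeta\ge\alpha'.\qedhere
\]
\end{proof}

The remainders in \eqref{eq:ms} and \eqref{eq:zs} tend to zero on these sources. So in no prefix-free universal language can $\Phi$ be lowered in either bound, at any $\alpha\in(0,1/2)$. For optimal languages, combining the theorem with the two bounds gives the following exact statement.

\begin{cor}
Fix an optimal language, $\lambda\in\{0,1\}$ and $0<\alpha<1/2$. Let $A(m,C)$ be the supremum of $\E L(\MDL_\lambda(S))$ over sources with $\bar b(m)\le m$ on which some total program of length at most $C$ has error $\alpha$. Then both $\liminf_mA(m,C)$ and $\limsup_mA(m,C)$ tend to $1-2^{-H(\alpha)}$ as $C\to\infty$.
\end{cor}

\section{Uncomputability of the Worst Case}

Forming the predictors $\bar h$ required knowing where short programs halt. We now show that, for $\MDL_0$, every construction needs knowledge of this kind. If the shortest fitting program has unusually large error, then exponentially many programs of its length come close to fitting the sample. An algorithm that generated the source would let us turn this surplus into a still shorter fitting program.

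Call a source \emph{tabular} if the label and finitely many initial coordinates follow a table of rational probabilities, while the remaining coordinates are independent and fair. We identify such a source with its table. For rational $\alpha$, the sources of Theorem~\ref{thm:tight} are tabular. Let $K^{\mathrm{halt}}$ be prefix complexity with a halting oracle. The difference $K(\D)-K^{\mathrm{halt}}(\D)$ is the standard measure of the information that $\D$ holds about the halting problem \cite{el}.

\begin{thm}[Necessity of Halting Information]\label{thm:halting}
Fix a universal language and a rational $\delta\in(0,1)$. There is a rational $\gamma>0$ with the following property. Call a tabular source \emph{$m$-exceptional} if some total program $g$ with $|g|\le\gamma m$ satisfies
\[
\E L(\MDL_0(S))>2L(g)(1-L(g))+4\delta.
\]
Then, for all large $m$,
\begin{equation}\label{eq:rare}
\sum_{\D\ m\text{-exceptional}}2^{-K(\D)}\le2^{-\gamma m},
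\end{equation}
and every $m$-exceptional $\D$ has
\[
K(\D)-K^{\mathrm{halt}}(\D)\ge\gamma m-O(\log m).
\]
\end{thm}

We first measure the surplus. Put $t=\delta^2/8$. For a total predictor $g$ and a string $h$, define
\begin{align*}
w_h(x,y)&=(1-t)\mathbf 1[h(x)=y]+t\,\mathbf 1[g(x)=y],\\
w_h(S)&=\prod_{(x,y)\in S}w_h(x,y),\\
Z_{g,\ell}(S)&=\sum_{h\in\{0,1\}^\ell}w_h(S).
\end{align*}
Thus $w_h(S)$ is the chance of fitting $S$ when each example is sent to $g$ with probability $t$, and to $h$ otherwise.

\begin{lem}[Many Near Fits]\label{lem:many}
There is a rational $\sigma\in(0,1)$, depending only on $\delta$, such that the following holds for every source, every $m$ and $\ell$, and every total predictor $g$ with accuracy $r=1-L(g)$. With probability at most $2^{1-\sigma m}$, the program $h=\MDL_0(S)$ satisfies all of
\begin{gather*}
|h|=\ell,\qquad Z_{g,\ell}(S)\le2^{\sigma m},\\
\Pr_{(x,y)\sim\D}[h(x)=g(x)=y]\le r^2-\delta.
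\end{gather*}
\end{lem}

\begin{proof}
We may assume $r\ge\delta$, since otherwise the event is empty. Put $\theta=t/r\le\delta/8$ and $\xi=\delta^2/12$. Choose $\sigma$ with $\sigma\ln2\le\min\{t\delta/8,\,2\xi^2\}$. Let $\Omega_+$ be the set of examples on which $g$ is correct, and let $\Omega_-$ be its complement.

Let $E$ be the part of the event in which at least $(r-\xi)m$ examples lie in $\Omega_+$. By Hoeffding's inequality, the rest has probability at most $2^{-\sigma m}$. Partition $E$ into sets $E_h$ according to the output $h$.

Define an operator on functions of one example by
\[
\Gamma_1\phi=
\begin{cases}
(1-\theta)\phi+\theta\E[\phi\mid\Omega_+]&\text{on }\Omega_+,\\
\phi&\text{on }\Omega_-.
\end{cases}
\]
It is a convex combination of the identity and an orthogonal projection. Its tensor power $\Gamma$ on $L^2(\D^m)$ is therefore self-adjoint and positive semidefinite, and it fixes constants. Hence
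\begin{equation}\label{eq:psd}
\Pr[E]^2\le\E[\mathbf 1_E\,\Gamma\mathbf 1_E]=\sum_h\E[\mathbf 1_E\,\Gamma\mathbf 1_{E_h}].
\end{equation}

Fix $h$ with $E_h$ nonempty, and let $A$ be the set of examples on which $h$ is correct. Then $a=\Pr[A\mid\Omega_+]\le r-\delta$. Consider the linear map $\phi\mapsto\Gamma_1\phi/\sqrt{w_h}$ on functions supported in $A$, with $0/0=0$. We bound its squared norm on each of $\Omega_+$ and $\Omega_-$.

On $\Omega_+$, with the conditional measure, we have $|\E\phi|\le\sqrt a\,\|\phi\|$. The weight $w_h$ is $1$ on $A$ and $t$ off $A$. Using the triangle inequality on $A$, the squared norm is at most
\[
(1-\theta+\theta a)^2+\frac{\theta^2a(1-a)}t\le1-\theta(1-a)+\theta^2,
\]
since $\theta a/t=a/r\le1$. This is at most $\exp(-\kappa_+)$, where $\kappa_+=\theta(1-r+\delta)-\theta^2\in[0,\theta]$. On $\Omega_-$, the squared norm is at most $1/(1-t)\le\exp(\kappa_-)$, where $\kappa_-=t+t^2$.

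The operator $\Gamma$ preserves the set of positions whose examples lie in $\Omega_+$, and norms multiply under tensor products. If there are $m_+\ge(r-\xi)m$ such positions, then
\begin{align*}
&\tfrac1m\big(-\kappa_+m_++\kappa_-(m-m_+)\big)\\
&\quad\le-\kappa_+r+\kappa_-(1-r)+\xi(\kappa_++\kappa_-)\\
&\quad\le-t\delta+2t^2/\delta+3\xi t/\delta=-t\delta/2.
\end{align*}
Since $E_h\subseteq A^m$, summing over these sets of positions gives
\[
\E\big[(\Gamma\mathbf 1_{E_h})^2/w_h(S)\big]\le\exp(-t\delta m/2)\Pr[E_h].
\]
Also, $\Gamma\mathbf 1_{E_h}$ vanishes wherever $w_h(S)$ does. Applying the Cauchy--Schwarz inequality to \eqref{eq:psd}, jointly in $h$ and $S$, we obtain
\begin{align*}
\Pr[E]^4&\le\E[\mathbf 1_EZ_{g,\ell}]\cdot\exp(-t\delta m/2)\Pr[E]\\
&\le2^{\sigma m}\,2^{-4\sigma m}\Pr[E]^2.
\end{align*}
Thus $\Pr[E]\le2^{-\sigma m}$.
\end{proof}

Next, we sample from all tabular sources at once. Given $m$ and a uniform \emph{seed} $\omega\in\{0,1\}^{\mathbb N}$, run the prefix machine that defines $K$ on $\omega$. If it prints a table $\D$, use the unread bits to draw $S(\omega)\sim\D^m$, generating the table rows first and then the fair coordinates. Call $\omega$ \emph{valid} if $S(\omega)$ is defined and its instances are distinct. Instances from a tabular source are distinct almost surely, so for every event $\mathcal N$,
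\begin{equation}\label{eq:seed}
\sum_\D2^{-K(\D)}\D^m(\mathcal N)\le\Pr[\omega\text{ valid},\ S(\omega)\in\mathcal N].
\end{equation}
A set of seeds is \emph{effectively open} if it is a computably enumerable union of cylinders. The valid seeds form such a set, and so do the valid seeds whose sample is fit by a given machine.

\begin{lem}[Covering, after \cite{levin,el}]\label{lem:cover}
Let $O_q$ be sets of valid seeds, effectively open uniformly in a string $q$ that also specifies $m$. Fix $q$ and integers $u,k\ge1$. Suppose there are finitely supported distributions $\nu_1,\nu_2,\dots$ on machines such that, for each $\omega\in O_q$ and all large $b$, a machine drawn from $\nu_b$ fits $S(\omega)$ with probability at least $2^{-u}$. Then all $\omega\in O_q$ outside a set of measure at most $2^{1-k}$ satisfy
\[
C_{S(\omega)}\le z+O(\log z),\qquad z=|q|+u+k.
\]
The constant depends only on the language and the family $(O_q)$.
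\end{lem}

\begin{proof}
Enumerate $O_q$ as a disjoint union of cylinders. Splitting cylinders when needed, group them in order into finite batches of measure exactly $2^{-k}$. At most $2^k$ batches are completed, and the rest of $O_q$ has measure at most $2^{-k}$.

Fix a completed batch, and draw $k2^u$ machines independently from $\nu_b$. For each seed in the batch and all large $b$, the probability that none of them fits is at most $\exp(-k)<2^{-k}$. By the reverse Fatou lemma, some list of $k2^u$ machines misses less than a $2^{-k}$ fraction of the batch. This property of a list is semidecidable, because the covered seeds form an effectively open set. A dovetailed search therefore finds such a list, without using $\nu_b$.

The lists found miss a total measure of at most $2^{-k}$ within the completed batches. Every other seed in those batches is fit by a machine that can be computed from $q$, $u$, $k$, the batch number, and a position in the list. These take $z+O(\log z)$ bits, and universality gives the stated program.
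\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halting}]
Take $\sigma$ from Lemma~\ref{lem:many}, and put $\gamma=\sigma/8$. Let $\mathcal G$ consist of the total predictors with programs of length at most $\gamma m$, together with their negations. Let $\mathcal N$ be the set of samples for which $C_S>3m$, or $Z_{g,C_S}(S)>2^{\sigma m}$ for some $g\in\mathcal G$. We first bound the right side of \eqref{eq:seed}.

Apply Lemma~\ref{lem:cover} to all valid seeds, with $u=k=m$, letting $\nu_b$ be a uniformly random function of the first $b$ coordinates. This gives $C_S\le2m+O(\log m)\le3m$ outside measure $2^{1-m}$.

Now fix $g\in\mathcal G$ and $\ell\le3m$. The valid seeds with $Z_{g,\ell}(S)>2^{\sigma m}$ form an effectively open set, since $Z_{g,\ell}$ can only increase as computations are seen to halt with correct answers. This set is specified by $\gamma m+O(\log m)$ bits. It is empty unless $\ell>\sigma m$.

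Define $\nu_b$ as follows. Draw $h$ uniformly from $\{0,1\}^\ell$, and mark each prefix of length $b$ independently with probability $t$. Run $g$ on inputs with a marked prefix, and run $h$ on all others. Once $b$ separates the instances, this machine fits $S$ with probability $2^{-\ell}Z_{g,\ell}(S)>2^{\sigma m-\ell}$. Apply Lemma~\ref{lem:cover} with $u=\lceil\ell-\sigma m\rceil$ and $k=\lfloor\sigma m/2\rfloor$. Outside measure $2^{1-k}$, the seeds in this set have
\[
C_S\le\ell-3\sigma m/8+O(\log m)<\ell.
\]
So the valid seeds with both $C_S=\ell$ and $Z_{g,\ell}(S)>2^{\sigma m}$ have measure at most $2^{1-k}$. Summing over $g$ and $\ell$, for large $m$,
\begin{align}
\sum_\D2^{-K(\D)}\D^m(\mathcal N)&\le2^{1-m}+3m\,2^{\gamma m+2}\,2^{1-k}\notag\\
&\le2^{-\sigma m/4}.\label{eq:N}
\end{align}

Let $\D$ be $m$-exceptional with witness $g$, and put $r=1-L(g)$. Apply Lemma~\ref{lem:many} to $g$ and to $-g$, for every $\ell\le3m$. Outside $\mathcal N$ and a further set of probability at most $4(3m+1)2^{-\sigma m}$, the output $h$ satisfies
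\begin{align*}
1-L(h)&=\Pr[h=g=y]+\Pr[h=-g=y]\\
&>r^2+(1-r)^2-2\delta.
\end{align*}
For large $m$, it follows that
\[
\E L(\MDL_0(S))\le2r(1-r)+3\delta+\D^m(\mathcal N).
\]
Hence $\D^m(\mathcal N)>\delta$. By \eqref{eq:N}, the sum in \eqref{eq:rare} is at most $2^{-\sigma m/4}/\delta\le2^{-\gamma m}$.

Finally, we check that a halting oracle can enumerate the pairs $(\D,m)$ with $\D$ $m$-exceptional. Totality of $g$ is semidecidable, by compactness. The accuracy of a program is the measure of an effectively open set, as is the probability that one of finitely many given programs fits $S$. The oracle computes these numbers to any precision, and $\Pr[\MDL_0(S)=h]$ is a difference of two of them. So the oracle can approximate the expected error from below and confirm the strict inequality.

Let $\mu(\D)$ be the sum of $m^{-2}2^{\gamma m-K(\D)}$ over the large $m$ for which $\D$ is $m$-exceptional. It is lower semicomputable with the oracle, and summable by \eqref{eq:rare}. The coding theorem gives $K^{\mathrm{halt}}(\D)\le K(\D)-\gamma m+2\log m+O(1)$.
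\end{proof}

\begin{cor}
Fix a universal language and $\delta=1/50$. For every large $m$, an $m$-exceptional table exists and can be found with a halting oracle. A randomized algorithm without the oracle, given $m$, prints one with probability $O(m^22^{-\gamma m})$. In particular, it is undecidable whether a table is $m$-exceptional.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:tight} with $\alpha=0.1$ and $\alpha'=0.27$, noting that $2\alpha(1-\alpha)+4\delta=0.26$. The enumeration above then finds a table. By the coding theorem, a randomized algorithm prints $\D$ on input $m$ with probability $O(m^22^{-K(\D)})$, so \eqref{eq:rare} gives the bound. A decision procedure would find a table with probability one by exhaustive search, which contradicts this bound.
\end{proof}

\section{Discussion}

Theorem~\ref{thm:tight} shows that enriching the description language cannot improve the finite-sample guarantee of two-part MDL, since every addressable language reaches the baseline of \cite{zs}. It also shows that no constant multiple of $\alpha$ can replace $\Phi(\alpha)$ in the guarantee for the shortest fitting program. Theorem~\ref{thm:halting} explains why explicit examples could not have revealed this. In a universal language, even a randomized construction fails with overwhelming probability.

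These results concern guarantees that hold uniformly over sources at a given sample size. Our sources depend on $m$ and have exponentially many informative coordinates, and we make no claim about the limit for one fixed source. The reference program is short but is not the Bayes predictor, which both \eqref{eq:ms} and \eqref{eq:zs} permit.

Two questions remain. One is the worst case of $\MDL_\lambda$ in a universal language when $\lambda>1$. The other is the least amount of halting information needed to reach a given error between $2\alpha(1-\alpha)$ and $\Phi(\alpha)$, since we have not tried to optimize $\gamma$.

\section{Conclusion}

When a short program has error $\alpha$, the worst-case error of the shortest program that fits the data is $1-2^{-H(\alpha)}$, up to a term that vanishes with the sample size. This matches the upper bound of Manoj and Srebro, and the same value holds for two-part MDL. The worst case is reached by letting the halting behavior of short programs decide which features are informative. For the shortest fitting program, any tabular source that does noticeably worse than independent label noise must hold a linear amount of information about the halting problem.

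\end{document}
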